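# A Short Proof of the VC-Dimension Bound for Alternating Clustering and Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alternating Clustering and Classification (ACC) sends a sample with $D$ features to one of $L$ clusters and labels it with that cluster's sparse linear classifier. We give a short, self-contained proof of the VC-dimension bound for ACC stated by Dai et al. It consists of one induction and one substitution, and uses neither Sauer's lemma nor a composition theorem. It also yields the bound $2L(D+1)\log(3L(L+1))$, which is smaller by a factor of order $L$. The same induction gives the sample complexity of the per-cluster classifiers with the constant 8 reduced to 2, after two necessary corrections to that statement. A proof of convergence completes the analysis.

## 1 Introduction

Patients are hospitalized for different reasons, and each reason may show in only a few entries of a health record. The ACC method of Dai et al. [1], developed further in [2], exploits this by splitting the positive class into $L$ clusters and training a sparse Support Vector Machine (SVM) for each. How much data such a model needs is governed by its VC-dimension. Theorem 4.3 of [1], the main guarantee for the model as a whole, bounds this dimension by

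$$(L+1)L(D+1)\log\Big(e\cdot\frac{(L+1)L}{2}\Big). \tag{1}$$

In [1] the fraction is typeset as an exponent of $e$, and the base of the logarithm is not given. We prove (1) with natural logarithms. This implies the base-2 version and, since $eK\le e^K$, the typeset one.

Our proof starts from the fact that, for a fixed sample, every test ACC performs is linear in the parameters. We count the outcomes of these tests by an induction that carries a free weight $s$. Choosing $s$ *independently of the number of samples* turns shattering into a linear inequality in that number. Another choice of $s$ gives the count needed for the sample complexity theorem of [1].

Sec. 2 describes earlier proofs and what we borrow from them, and Sec. 3 fixes notation. Sec. 4 treats all three theorems of [1], keeping their numbers; the VC-dimension bound needs only the lemma that opens that section. Sec. 5 compares the bounds and justifies the two corrections. Sec. 6 concludes.

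## 2 Related work

There are two established routes to a bound such as (1). The first regards the classifier as a Boolean function of $K=L(L+1)/2$ half-spaces. Dai et al. omit their proof and refer to Sontag [3], whose composition bound has the form $2K(D+1)\log(eK)$; the method goes back to Blumer et al. [4]. Written out, it finds the VC-dimension of half-spaces, applies Sauer's lemma, estimates a binomial sum, multiplies $K$ growth functions, and solves an inequality containing both $n$ and $\log n$, where $n$ is the size of a shattered set.

The second route counts sign patterns in parameter space, as in Goldberg and Jerrum [5], whose general theorem already implies the order $LD\log L$ for ACC. Anthony [6] recently took this route for nearest-neighbor rules, using Warren's theorem on polynomial sign patterns. Nguyen et al. [7] count the routing patterns of mixtures of experts through hyperplane arrangements. For linear tests, the classical region count of Schläfli and Cover [8] can replace Warren's theorem. One then still solves a recursion, estimates the resulting binomial sum, accounts for ties, and solves the inequality in $n$ and $\log n$.

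We shorten the second route. Our induction step is the classical one from [8], and our weight is the one commonly used to prove $\sum_{j\le p}\binom mj\le(em/p)^p$. The saving comes from placing the weight in the induction hypothesis and never optimizing it. Ties are handled inside the induction, and the other three steps disappear.

For sample complexity we use the symmetrization of Vapnik and Chervonenkis [9] with the standard exponential-moment bound for a finite maximum (see [10]). The convergence argument is the familiar one for $k$-means [11]. We write out both and claim no novelty for them.

## 3 Problem definition

Feature vectors lie in $\mathbb R^D$, prime denotes transpose, and $(u)_+=\max(u,0)$. We set $\operatorname{sgn}u=1$ for $u\ge0$ and $\operatorname{sgn}u=-1$ for $u<0$.

The training set has positive samples $\mathbf x_i^+$, $i=1,\dots,N^+$, and negative samples $\mathbf x_j^-$, $j=1,\dots,N^-$. Given an assignment $l(i)\in\{1,\dots,L\}$ of the positive samples, the *Sparse Linear SVM (SLSVM)* for cluster $l$ is a minimizer $(\boldsymbol\beta^l,\beta_0^l)$ of

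$$\frac12\|\boldsymbol\beta\|^2+\lambda^+\sum_{i:\,l(i)=l}(1-\boldsymbol\beta'\mathbf x_i^+-\beta_0)_+ +\lambda^-\sum_j(1+\boldsymbol\beta'\mathbf x_j^-+\beta_0)_+ \tag{2}$$

subject to $\|\boldsymbol\beta\|_1\le T^l$. Let $O^l$ be the minimum value.

Fix a set $\mathcal C\subseteq\{1,\dots,D\}$ of clustering features and define the scores $a^l(\mathbf x)=\mathbf x_{\mathcal C}'\boldsymbol\beta^l_{\mathcal C}$. One round of ACC solves (2) for every $l$. It then moves each positive sample $i$ to a cluster $l$ of highest score, subject to

$$(\mathbf x_i^+)'\boldsymbol\beta^l+\beta_0^l\ \ge\ (\mathbf x_i^+)'\boldsymbol\beta^{l(i)}+\beta_0^{l(i)}. \tag{3}$$

Training ends when no sample moves or $\sum_lO^l$ fails to decrease. A new sample receives the label

$$h(\mathbf x)=\operatorname{sgn}(\mathbf x'\boldsymbol\beta^{l^*}+\beta_0^{l^*}),\qquad l^*=\arg\max_l a^l(\mathbf x). \tag{4}$$

Ties go to the smallest index; other conventions are covered after Thm. 4.3. Let $\mathcal H$ be the class of all rules (4), which contains every possible output of ACC. Its VC-dimension is the largest $n$ for which some $n$ points are *shattered*, that is, receive all $2^n$ labelings.

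## 4 Guarantees for alternating clustering and classification

Given linear functions $f_1,\dots,f_m$, call $(\operatorname{sgn}f_1(\boldsymbol\theta),\dots,\operatorname{sgn}f_m(\boldsymbol\theta))$ their *pattern* at $\boldsymbol\theta$.

**Lemma.** *For every $s\ge1$, any $m$ linear functions on a $p$-dimensional real vector space have at most $s^p(1+1/s)^m$ patterns.*

*Proof.* We use induction on $m$. For $m=0$ there is one pattern. If $f_m=0$, appending it does not change the count, so assume that its kernel has dimension $p-1$.

A pattern of $f_1,\dots,f_{m-1}$ extends in two ways only if it occurs both at a point where $f_m\ge0$ and at a point where $f_m<0$. It then occurs along the whole segment between these points, and hence on the kernel. Applying the hypothesis to the whole space and to the kernel, we get at most

$$(s^p+s^{p-1})(1+1/s)^{m-1}=s^p(1+1/s)^m$$

patterns. ∎

We first apply the lemma to a single cluster, dropping the index $l$. Let $Z_1,\dots,Z_N$ be independent labeled samples. They need not be identically distributed, so the two class sizes may be fixed in advance, as in [1]. For $\boldsymbol\theta=(\boldsymbol\beta,\beta_0)$, let $\ell_{\boldsymbol\theta}(\mathbf x,y)$ be the indicator of $\operatorname{sgn}(\mathbf x'\boldsymbol\beta+\beta_0)\ne y$. The training and test error rates are $R_N(\boldsymbol\theta)=\frac1N\sum_i\ell_{\boldsymbol\theta}(Z_i)$ and $R(\boldsymbol\theta)=\mathbb E R_N(\boldsymbol\theta)$. For an integer $0\le Q\le D$, put

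$$B=(Q+1)\log\frac{2eN}{Q+1}+Q\log\frac{eD}{Q},$$

where the last term is zero if $Q=0$.

**Theorem 4.1** *Let $\epsilon>0$, $\delta\in(0,1)$ and $2eN\ge Q+1$. If*

$$N\ge\frac{2}{\epsilon^2}\Big(B+\log\frac1\delta\Big), \tag{5}$$

*then, with probability at least $1-\delta$, we have $R(\boldsymbol\theta)-R_N(\boldsymbol\theta)\le\epsilon$ for all $\boldsymbol\theta$ such that $\boldsymbol\beta$ has at most $Q$ non-zero entries.*

*Proof.* We may assume $\epsilon<1$. Since $B\ge Q$, we have $N\ge\max(1,2Q)$, so $s=2N/(Q+1)\ge1$. Apply the lemma to each choice of $Q$ features. On any $2N$ points, the classifiers in question produce at most

$$\binom DQ s^{Q+1}e^{2N/s}\le e^B$$

labelings, because $\binom DQ\le D^Q/Q!\le(eD/Q)^Q$.

Let $\Delta$ be the supremum of $R-R_N$ over these classifiers. It is measurable, since each is a pointwise limit of such classifiers with rational parameters. Take an independent copy $(\tilde Z_i)$ of the sample and independent uniform signs $\sigma_i$, and put $u_i(\boldsymbol\theta)=\ell_{\boldsymbol\theta}(\tilde Z_i)-\ell_{\boldsymbol\theta}(Z_i)$. Then

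$$\mathbb E e^{\epsilon N\Delta}\le\mathbb E\sup_{\boldsymbol\theta}e^{\epsilon\sum_iu_i(\boldsymbol\theta)}=\mathbb E\sup_{\boldsymbol\theta}e^{\epsilon\sum_i\sigma_iu_i(\boldsymbol\theta)}\le e^B(\cosh\epsilon)^N\le e^{B+N\epsilon^2/2}.$$

The first step is Jensen's inequality. The second holds because exchanging $Z_i$ and $\tilde Z_i$ preserves the joint law. For the third, fix both samples and bound the supremum by the sum over the at most $e^B$ distinct vectors $(u_i)\in\{-1,0,1\}^N$. Markov's inequality now gives $\Pr(\Delta>\epsilon)\le e^{B-N\epsilon^2/2}\le\delta$. ∎

Condition (5) follows from

$$N\ge\frac8{\epsilon^2}\Big(B+\log\frac2\delta\Big), \tag{6}$$

which is the condition of [1] with the sign of its last term corrected. Sec. 5 shows that the statement is false with the printed sign, and also without the proviso $2eN\ge Q+1$.

Under (6), $Q$ may even be the data-dependent sparsity returned by SLSVM. Indeed, since $B\ge Q$, condition (6) implies (5) with $\delta2^{-Q-1}$ in place of $\delta$. A union bound then covers all $Q$ satisfying (6) and the proviso at once.

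**Theorem 4.2** *For every $\mathcal C$, the objective $\sum_lO^l$ never increases, and ACC stops within $L^{N^+}+1$ rounds.*

*Proof.* By (3), moving a sample does not increase its term in (2), and it changes no other term. Retraining cannot increase the total either. The value $\sum_lO^l$ depends only on the assignment, and ACC continues only while it strictly decreases. Hence the rounds before the last use distinct assignments, of which there are $L^{N^+}$. ∎

We now come to the main result.

**Theorem 4.3** *For every $\mathcal C$, the VC-dimension of $\mathcal H$ is at most $2L(D+1)\log(3L(L+1))$. It is also at most (1).*

*Proof.* Collect the $p=L(D+1)$ parameters in a vector $\boldsymbol\theta$. For fixed $\mathbf x$, consider the $K=L(L+1)/2$ linear functions of $\boldsymbol\theta$

$$a^l(\mathbf x)-a^k(\mathbf x)\quad(1\le l<k\le L),\qquad \mathbf x'\boldsymbol\beta^l+\beta_0^l\quad(1\le l\le L).$$

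Their pattern determines $h(\mathbf x)$, because $l^*$ is the first $l$ with $a^l(\mathbf x)\ge a^k(\mathbf x)$ for all $k>l$. If $n$ points are shattered, the lemma therefore gives

$$2^n\le s^p(1+1/s)^{nK}\qquad\text{for all }s\ge1. \tag{7}$$

Taking $s=6K$ yields $n\log2\le p\log(6K)+n/6$. Since $\log2>2/3$, we obtain $n\le2p\log(6K)$, which is the first claim.

It remains to compare with (1), which equals $(L+1)p\log(eK)$. For $L\ge2$ we have $(6K)^2\le(eK)^3$, so $n\le3p\log(eK)$, as required. For $L=1$, (7) is an equality at $s=1$. The logarithmic derivative of its right side there, namely $p-n/2$, must thus be nonnegative. Hence $n\le2p$, which is (1). ∎

Any other fixed rule for choosing among tied clusters is covered by listing both orders of each pair $(l,k)$. There are then $L^2$ functions per point, and $s=6L^2$ gives $n\le1.9\,p\log(6L^2)$. This is still below (1), because $1.9\log24<3\log(3e)$ for $L=2$, and $6L^2\le(eK)^2$ for $L\ge3$.

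The proof also confirms the expectation in [1] that sparsity improves the bound. If each $\boldsymbol\beta^l$ has at most $Q^l$ non-zero entries, then $\boldsymbol\theta$ lies in one of $\prod_l\binom D{Q^l}$ subspaces of dimension $\sum_l(Q^l+1)$. Summing the pattern counts over these subspaces, again with $s=6K$, gives

$$n\le2\sum_{l=1}^L\Big[(Q^l+1)\log(3L(L+1))+\log\binom D{Q^l}\Big].$$

## 5 Numerical comparison and examples

Table 1 lists the bounds for the numbers of clusters used in the experiments of [1].

Table 1: VC-dimension bounds divided by $D+1$.

| $L$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Bound (1) | 12.6 | 33.5 | 66.1 | 111.2 | 169.9 |
| First bound of Thm. 4.3 | 11.6 | 21.5 | 32.8 | 45.0 | 58.0 |

The order $LD\log L$ cannot be improved in general for the class of rules (4). Let $\mathcal C$ contain all features, set every $\beta_0^l=0$, and restrict to points with $x_D=1$. Then (4) describes an arbitrary union of $L$ closed half-spaces in $\mathbb R^{D-1}$, and a common rescaling meets any positive limits $T^l$. Unions of $L$ half-spaces in $\mathbb R^d$, $d\ge4$, have VC-dimension $\Omega(dL\log L)$ [12, Thm. 1]. So for this $\mathcal C$, with $D\ge5$ and $L\ge2$, Thm. 4.3 is sharp up to a constant factor.

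Finally, we justify the two corrections in Thm. 4.1. Let $Q\ge1$, $D=Q+1$ and $\lambda^+=\lambda^-=T=1$. Let both classes be uniform on $\{\mathbf v,-\mathbf v\}$, where $\mathbf v=(1,\dots,1,0)$, and draw one sample from each. Then $N=2$, and every classifier has $R=1/2$.

With probability $1/2$ we have $\mathbf x^-=-\mathbf x^+$. Writing $u=\boldsymbol\beta'\mathbf x^+$, objective (2) is then at least

$$\frac{u^2}{2Q}+2(1-u)_+\ge\frac1{2Q}.$$

The value $1/(2Q)$ is attained only at $\boldsymbol\beta=\mathbf x^+/Q$, $\beta_0=0$. This classifier has exactly $Q$ non-zero weights and $R_N=0$, so the conclusion fails for $\epsilon=1/4$ and every $\delta\le1/4$.

However, the condition printed in [1], which has $-\log(2/\delta)$, holds for $Q=1$ and sufficiently small $\delta$. The sign must therefore be changed. Condition (6) in turn holds for $\delta=1/4$ and large $Q$, since $B\to-\infty$. The proviso $2eN\ge Q+1$ excludes this case, and asks only that the first logarithm in $B$ be nonnegative.

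## 6 Conclusions

We derived the VC-dimension bound for ACC from one weighted induction on linear sign patterns. A weight that does not depend on the number of points gives the bound directly and improves its order from $L^2D\log L$ to $LD\log L$. A weight proportional to the sample size gives the sample complexity of the sparse local classifiers. Our bounds ignore the size of $\mathcal C$, and we leave open the exact order of the VC-dimension when $\mathcal C$ is small.
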